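# Optimal synthesis for non-Lipschitz costs: contingent versus Carathéodory solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the Mayer problem has an optimal synthesis when the terminal cost is merely continuous. The answer depends on the notion of closed-loop solution. Suppose that the Hamiltonian is locally $C^{1,1}$ away from $p=0$ and that the velocity sets satisfy a curvature condition. Then every continuous cost admits a feedback, with at most one value at each point, whose contingent solutions exist for all initial conditions and are all optimal. For Carathéodory solutions this fails already for $x'=u$, $\|u\|\le 1$, in the plane: for each concave non-Lipschitz modulus of continuity, some cost with this modulus admits no optimal synthesis. For a system in $\mathbf R^4$ that violates our assumptions on the Hamiltonian, the same nonexistence result holds for contingent solutions too.

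**Keywords:** Mayer problem, optimal synthesis, contingent solution, Carathéodory solution, non-Lipschitz value function, interior ball property.

## 1. Introduction

This paper concerns the existence of optimal feedbacks for the Mayer problem

$$\min\{\varphi(x(T)) \mid x \text{ solves (2)},\ x(t_0)=x_0\}, \tag{1}$$

$$x'(t)=f(x(t),u(t)),\quad u(t)\in U. \tag{2}$$

We write $V(t_0,x_0)$ for the value of (1). A *feedback* is any set-valued map $\Gamma$ with possibly empty images $\Gamma(t,x)\subset f(x,U)$. We call it an *optimal synthesis* if, for every $(t_0,x_0)\in[0,T[\times\mathbf R^n$, the inclusion

$$x'\in\Gamma(t,x),\quad x(t_0)=x_0 \tag{3}$$

has a solution and all its solutions are optimal for (1).

For locally Lipschitz $\varphi$, directional derivatives of $V$ provide such a map (Frankowska, 1989; see also Berkovitz, 1989; Cannarsa and Frankowska, 1991). Frankowska (2005) used instead the superdifferential $\partial_+V$. Besides Carathéodory solutions, which satisfy (3) almost everywhere, she considered *contingent solutions*, which satisfy it in a weak sense at every $t\in\,]t_0,T[$. Her Theorem 4.6 describes optimal trajectories as contingent solutions for the feedback

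$$\hat G(t,x)=\{v\in f(x,U)\mid \exists\,(p_t,p_x)\in\partial_+V(t,x),\ p_t+\langle p_x,v\rangle=0\}.$$

It requires $f$ to be differentiable in $x$ and $\varphi$ to be continuous with $\partial_+\varphi\neq\emptyset$ everywhere. The last assumption still imposes a one-sided Lipschitz bound at each point.

Without such bounds, feedbacks whose Euler solutions are *nearly* optimal are available (Nobakhtian and Stern, 2000). For minimum time problems there are nearly optimal patchy feedbacks (Ancona and Bressan, 2007). Optimality conditions for exit time problems with a continuous value function and a target having the inner ball property were obtained by Cannarsa, Mazzola and Nguyen (2024). On the negative side, Piccoli and Sussmann (2000), Example 5.3, exhibited an optimal closed-loop equation with additional, nonoptimal Carathéodory solutions. Marigo and Piccoli (2002) compared several notions of solution for regular syntheses.

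Our aim is to answer the following question. *Is a Lipschitz-type bound on the cost needed for an optimal synthesis to exist at all, and does it matter which of the two notions of solution is used?* Under the standing assumptions (4) below, we obtain three results.

1. Let the Hamiltonian satisfy the smoothness and curvature condition (5), which holds for instance when the sets $f(x,U)$ are smoothly varying nondegenerate ellipsoids. Then **every continuous cost** admits an optimal synthesis in the contingent sense, with at most one value at each point (Theorem 4.2). The result extends to lower semicontinuous costs, provided one discards solutions along which $V$ jumps at the initial time.

2. Consider the planar system $x'=u$, $\|u\|\le1$, which satisfies (5). For every concave modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\to0+$, there is a cost with modulus $\omega$ for which **no feedback** is an optimal synthesis in the Carathéodory sense (Theorem 5.1).

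3. For a system $x'=u$ in $\mathbf R^4$ that violates (5), and for every such $\omega$, there is a cost with modulus $\omega$ that admits no optimal synthesis in either sense (Theorem 5.2).

Thus, for general systems, Lipschitz continuity is the exact threshold among moduli of continuity. Under (5) it remains the threshold for Carathéodory solutions, while for contingent solutions continuity suffices. The exact threshold, the obstruction for contingent solutions and the separation of the two notions are what we add to the phenomenon found by Piccoli and Sussmann. Our negative results do not concern sample-and-hold solutions.

Section 2 collects preliminaries. In Section 3 we single out a family of optimal trajectories, and in Section 4 we prove that their velocities form an optimal synthesis. Section 5 contains the nonexistence theorems.

## 2. Preliminaries

We denote by $B_r(x)$ the closed ball with center $x$ and radius $r$, and by $S$ the unit sphere of $\mathbf R^n$. Let $T>0$, let $U$ be a complete separable metric space and let $f:\mathbf R^n\times U\to\mathbf R^n$ be continuous. Set $F(x)=f(x,U)$. We always assume that

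$$\left\{\begin{array}{ll} i) & f(\cdot,u)\text{ is Lipschitz on bounded sets, uniformly in } u,\\ ii) & \exists\,\mu>0,\ \forall\,(x,u),\ \ \|f(x,u)\|\le \mu(1+\|x\|),\\ iii) & F(x)\text{ is closed and convex for every } x.\end{array}\right. \tag{4}$$

The following facts are standard. Solutions to (2), called *trajectories*, coincide with absolutely continuous solutions to $x'\in F(x)$. The trajectories on $[t_0,T]$ starting at $x_0$ form a compact set for uniform convergence. If $\varphi:\mathbf R^n\to\mathbf R$ is continuous, or locally Lipschitz, then so is $V$. We write $\mathcal R_h(x)$ for the set of points reached from $x$ in time exactly $h$.

For $z:[t_0,T]\to\mathbf R^n$, let $Dz(t)(1)$ be the set of cluster points of $(z(t+h)-z(t))/h$ as $h\to0+$.

**Definition 2.1** *Let $z:[t_0,T]\to\mathbf R^n$ satisfy $z(t_0)=x_0$. It is a* Carathéodory solution *to (3) if it is absolutely continuous and $z'(t)\in\Gamma(t,z(t))$ almost everywhere. Following Frankowska (2005), it is a* contingent solution *to (3) if it is continuous and*

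$$\forall\,t\in\,]t_0,T[,\quad Dz(t)(1)\cap\Gamma(t,z(t))\neq\emptyset .$$

*According to the notion of solution used, an optimal synthesis is called a* Carathéodory synthesis *or a* contingent synthesis.

Let $z$ be a contingent solution and let $M$ bound $F$ along $z$. For $t_1>t_0$, the continuous function $\|z(t)-z(t_1)\|-M(t-t_1)$ has a nonpositive lower right Dini derivative on $[t_1,T[$, so it is nonincreasing. Hence $z$ is Lipschitz, as in Proposition 4.2 of Frankowska (2005). In particular, every contingent solution is a Carathéodory solution and a trajectory.

We recall the Lipschitz case, which is essentially due to Frankowska (1989).

**Proposition 2.1** *If $\varphi$ is locally Lipschitz, then*

$$\Gamma(t,x)=\Big\{v\in F(x)\ \Big|\ \liminf_{h\to0+}\frac{V(t+h,x+hv)-V(t,x)}{h}\le0\Big\},\quad t<T,$$

*is an optimal synthesis in both senses.*

*Proof.* If $z$ is optimal, then $V(\cdot,z(\cdot))$ is constant. So the nonempty set $Dz(t)(1)\subset F(z(t))$ lies in $\Gamma(t,z(t))$, and $z$ is a contingent solution. If $z$ is a Carathéodory solution, then $V(\cdot,z(\cdot))$ is Lipschitz with nonpositive derivative almost everywhere, so $z$ is optimal. ■

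Let $H(x,p)=\max_{v\in F(x)}\langle p,v\rangle$. Until the end of Section 4 we assume that

$$\left\{\begin{array}{ll} i) & H\text{ has a locally Lipschitz gradient on }\mathbf R^n\times(\mathbf R^n\setminus\{0\}),\\ ii) & \forall R>0,\ \exists\,c>0,\ \forall x\in B_R(0),\ \forall p,q\in S,\\ & H(x,p)-\langle p,H_p(x,q)\rangle\ge c\|p-q\|^2.\end{array}\right. \tag{5}$$

**Remark 2.1** Let $f(x,u)=f_0(x)+A(x)u$ and $U=B_1(0)\subset\mathbf R^n$, where $f_0$ and $A$ are locally $C^{1,1}$ and $A(x)$ is invertible. Then (5) holds. Indeed, $H=\langle p,f_0\rangle+\|A^*p\|$. The left-hand side in (5) ii) equals $\frac12\|A^*p\|\,\|\hat p-\hat q\|^2$, where $p\mapsto\hat p=A^*p/\|A^*p\|$ is bi-Lipschitz on $S$, locally uniformly in $x$.

Given $R$, choose $c\le1$ as in (5). Choose also $L\ge1$ that bounds both $\|\nabla H\|$ and the Lipschitz constant of $\nabla H$ on $B_R(0)\times S$. For $x,y\in B_R(0)$ and $p,q\in S$ we have

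$$c\|p-q\|^2\le H(x,p)-\langle p,H_p(x,q)\rangle\le L\|p-q\|^2, \tag{6}$$

$$|H(y,p)-H(x,p)-\langle H_x(x,p),y-x\rangle|\le L\|y-x\|^2. \tag{7}$$

For the upper bound in (6), recall that $H_p(x,q)$ maximizes $\langle q,\cdot\rangle$ on $F(x)$. The middle term is therefore at most $\langle p-q,H_p(x,p)-H_p(x,q)\rangle$. By the lower bound, $q\mapsto H_p(x,q)$ maps $S$ injectively into $\partial F(x)$.

Fix $e\in S$ and define the locally Lipschitz vector field

$$b(x)=\tfrac12\big(H_p(x,e)+H_p(x,-e)\big).$$

By (6), $H(x,p)-\langle p,b(x)\rangle\ge2c$ for all $p\in S$. Thus

$$\forall x\in B_R(0),\quad B_{2c}(b(x))\subset F(x). \tag{8}$$

**Definition 2.2** *An arc $\gamma$ is an* extremal*, with* normal *$\nu(\cdot)\in S$, if*

$$\gamma'=H_p(\gamma,\nu),\qquad \nu'=-H_x(\gamma,\nu)+\langle H_x(\gamma,\nu),\nu\rangle\,\nu. \tag{9}$$

System (9) has unique solutions, defined for all times. Since $H_p(x,\cdot)$ is injective on $S$, *an extremal is determined by its position and velocity at a single time*.

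**Theorem 2.1** *If a trajectory $x$ on $[t,s]$, $t<s$, satisfies $x(s)\in\partial\mathcal R_{s-t}(x(t))$, then it is an extremal.*

This follows from the Hamiltonian inclusion for boundary trajectories of locally Lipschitz inclusions with convex compact values (Clarke, 1983, Chapter 3). That result provides a nonvanishing absolutely continuous arc $p$ such that $(-p',x')$ belongs almost everywhere to the generalized gradient of $H$ at $(x,p)$. By (5) i) and homogeneity, $(x,p/\|p\|)$ solves (9).

The next lemma is a version of the interior sphere property of Cannarsa and Frankowska (2006). We prove it because we need to know the centers of the balls.

**Lemma 2.1** *For every $R>0$ there are $c,\delta_0>0$ with the following property. Let $\gamma$ be an extremal with normal $\nu$ and $\|\gamma(t)\|\le R$. If $0<\delta\le\delta_0$ and $\rho=c\delta$, then*

*a) $B_\rho(\gamma(t)-\rho\nu(t))\subset\mathcal R_\delta(\gamma(t-\delta))$;*

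*b) $\gamma(t+\delta)\in\mathcal R_\delta(x)$ for every $x\in B_\rho(\gamma(t)+\rho\nu(t))$.*

*Proof.* Take a ball containing the unit neighborhood of all trajectories of duration at most 1 that meet $B_R(0)$. Let $c,L$ be the constants for this ball and set $\delta_0=1/(6L)$. Shifting time, we may assume $t=\delta$.

For $0<r\le\delta$ set $\varrho=cr$ and $m(r)=\gamma(r)-\varrho\nu(r)$. Let $q\in S$ and put

$$x=m(r)+\varrho q=\gamma+\varrho(q-\nu),\qquad d=\|q-\nu\|.$$

Using (9) and $1-\langle q,\nu\rangle=d^2/2$, we compute

$$\langle q,m'\rangle+c=\langle q,H_p(\gamma,\nu)\rangle+\varrho\langle H_x(\gamma,\nu),q-\nu\rangle+\big(c+\varrho\langle H_x(\gamma,\nu),\nu\rangle\big)\frac{d^2}{2}.$$

By (7) and the Lipschitz continuity of $H_x$,

$$H(x,q)\ge H(\gamma,q)+\varrho\langle H_x(\gamma,\nu),q-\nu\rangle-L\varrho d^2-L\varrho^2d^2 .$$

Subtracting and using (6), we get

$$H(x,q)-\langle q,m'\rangle-c\ \ge\ (c/2-3L\varrho)\,d^2\ \ge\ 0.$$

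Consequently, at each lateral boundary point of the tube

$$\{(r,x)\mid 0<r\le\delta,\ \|x-m(r)\|\le cr\},$$

the vector $-(1,H_p(x,q))$ belongs to the contingent cone to the tube. By the viability theorem (Aubin, 1991), every point of $B_\rho(m(\delta))$ is the end point of a trajectory that stays in the tube for $0<r\le\delta$. This trajectory tends to $\gamma(0)$ as $r\to0+$, which proves a).

For b), apply a) to the system $-f$. Its Hamiltonian $H(x,-p)$ satisfies the same estimates, and $r\mapsto\gamma(-r)$ is one of its extremals, with normal $-\nu(-r)$. ■

## 3. Preferred trajectories

In Sections 3 and 4, $\varphi:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is lower semicontinuous. We break ties between optimal trajectories by successive minimization, a device familiar from Krylov (1973). The last criterion asks the trajectory to start following the field $b$ as early as possible.

For a trajectory $x$ on $[t,T]$ set

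$$\tau[x]=\min\{r\in[t,T]\mid x'=b(x)\ \text{a.e. on }[r,T]\},$$

$$J[x]=\big(\varphi(x(T)),\,x_1(T),\dots,x_n(T),\,\tau[x]\big).$$

These vectors are compared lexicographically. Every component of $J$ is lower semicontinuous for uniform convergence. Hence $J$ attains a minimum $\Lambda(t,\xi)$ over the trajectories starting at $(t,\xi)$. We denote the last component of $\Lambda(t,\xi)$ by $\tau(t,\xi)$.

**Definition 3.1** *A trajectory $x$ on $[t,T]$ is* preferred *if $J[x]=\Lambda(t,x(t))$.*

Preferred trajectories are optimal. If $x$ is a trajectory on $[t,s]$ and $w$ is a trajectory on $[s,T]$ with $w(s)=x(s)$, we write $x*w$ for their concatenation. Then $J[x*w]\le J[w]$, with equality if $\tau[w]>s$. Therefore

$$r\mapsto\Lambda(r,x(r))\ \text{ is nondecreasing along every trajectory } x. \tag{10}$$

**Proposition 3.1** *Let $x$ be preferred on $[t,T]$ and set $\tau=\tau[x]$.*

*a) For $s\in[t,T]$, the restriction of $x$ to $[s,T]$ is preferred and $\tau(s,x(s))=\max\{s,\tau\}$. If $s\le\tau$, then $\Lambda(s,x(s))=\Lambda(t,x(t))$.*

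*b) If $t<r<\tau$, then $x(r)\in\partial\mathcal R_{r-t}(x(t))$.*

*c) If $t<\tau$, then $x$ is an extremal on $[t,\tau]$.*

*Proof.* If $s\le\tau$, the restriction has the same value of $J$ as $x$, so it is preferred by (10). If $s>\tau$, its first $n+1$ components are minimal by (10). Its last component equals $s$, the least possible value. This proves a).

Suppose that b) fails, so that $x(r)$ is interior to $\mathcal R_{r-t}(x(t))$. Let $\beta$ solve $\beta'=b(\beta)$ on $[0,T]$ with $\beta(T)=x(T)$. Then $\beta(\tau)=x(\tau)$. For $r<\tau'<\tau$, solve (2) backward from $(\tau',\beta(\tau'))$ with the control of $x$. By Gronwall's lemma, the point obtained at time $r$ tends to $x(r)$ as $\tau'\to\tau$. It therefore belongs to $\mathcal R_{r-t}(x(t))$ for $\tau'$ close to $\tau$. We obtain a trajectory from $(t,x(t))$ that coincides with $\beta$ on $[\tau',T]$, contradicting the minimality of $J[x]$.

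By b) and Theorem 2.1, $x$ coincides with an extremal on each $[t,r]$ with $t<r<\tau$. These extremals share their initial position and velocity, so they are equal. This gives c). ■

Let $\Omega$ be the set of points through which a preferred trajectory *passes*:

$$\Omega=\{(s,x(s))\mid x\text{ is preferred on }[t,T],\ \ 0\le t<s<T\}.$$

We split it into

$$\Omega_0=\{(s,\xi)\in\Omega\mid\tau(s,\xi)=s\},\qquad \Omega_1=\{(s,\xi)\in\Omega\mid\tau(s,\xi)>s\}.$$

**Proposition 3.2** *Exactly one preferred trajectory starts at each $(s,\xi)\in\Omega$.*

*Proof.* On $\Omega_0$ it is the solution to $x'=b(x)$. Let $(s,\xi)\in\Omega_1$, and let $x$ be preferred on $[t,T]$ with $t<s$ and $x(s)=\xi$. By Proposition 3.1 a), $\tau:=\tau[x]=\tau(s,\xi)>s$. If $w$ is preferred and starts at $(s,\xi)$, then

$$J[x|_{[t,s]}*w]=\Lambda(s,\xi)=\Lambda(t,x(t)).$$

So this concatenation is preferred. Both it and $x$ are extremals on $[t,\tau]$, and they agree on $[t,s]$. Hence they agree on $[t,\tau]$. After $\tau$ both solve $x'=b(x)$, so $w=x$ on $[s,T]$. ■

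## 4. Optimal synthesis

For $(t,x)\in\Omega$, let $k(t,x)$ be the initial velocity of the preferred trajectory starting at $(t,x)$. By (8) and Proposition 3.1 c),

$$k(t,x)=b(x)\in\operatorname{Int}F(x)\ \text{ on }\Omega_0,\qquad k(t,x)\in\partial F(x)\ \text{ on }\Omega_1. \tag{11}$$

We regard $k$ as a feedback with empty images outside $\Omega$ and consider

$$x'=k(t,x),\quad x(t_0)=x_0. \tag{12}$$

The initial point need not belong to $\Omega$, since Definition 2.1 constrains the velocity only for $t>t_0$.

**Remark 4.1** Let $(t,x)\in\Omega_1$ and $V(t,x)<\infty$. An optimal trajectory passes through $(t,x)$ with two-sided derivative $k(t,x)$. Hence $p_t+\langle p_x,k(t,x)\rangle=0$ for all $(p_t,p_x)\in\partial_+V(t,x)$. At such points $k$ is thus a selection from the convex-valued map $G$ of Frankowska (2005). It prescribes a single velocity even when the superdifferential is empty.

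The main step is a backward uniqueness property. Its proof uses two balls with disjoint interiors. This is a classical way to compare the directions of nearby minimizers, akin to the crossing lemma of Mather (1991). Here the two trajectories may have different costs, so it gives only the Hölder-type estimate (14). That estimate suffices because the displacement in the normal direction varies at second order.

**Proposition 4.1** *Let $z$ be a contingent solution to (12), let $t_0<s<T$ and suppose that $(s,z(s))\in\Omega_1$. Then $\Lambda(\cdot,z(\cdot))$ is constant on $[s-\delta,s]$ for some $\delta>0$.*

*Proof.* For $t\in\,]t_0,T[$ we have $(t,z(t))\in\Omega$. Let $\gamma_t$ be the preferred trajectory starting at this point.

*Step 1.* We claim that for all small $\delta>0$,

$$\forall\,t\in[s-\delta,s],\quad \tau(t,z(t))>t+\delta. \tag{13}$$

Otherwise there are $t_i\le s$ with $t_i\to s$ and $\tau_i:=\tau(t_i,z(t_i))\to s$. Let $\beta_i$ be the solution to $\beta'=b(\beta)$ on $[0,T]$ that equals $\gamma_{t_i}$ on $[\tau_i,T]$. Then $\beta_i(s)\to z(s)$. Fix $s<s'<\tau(s,z(s))$ and set

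$$w_i(r)=\beta_i(r)+\frac{\max\{s'-r,0\}}{s'-s}\,\big(z(s)-\beta_i(s)\big),\quad r\in[s,T].$$

We have $w_i(s)=z(s)$ and $\|w_i'-b(w_i)\|_\infty\to0$. By (8), $w_i$ is a trajectory for large $i$.

The first $n+1$ components of $J[w_i]$ are those of $\Lambda(t_i,z(t_i))$. By (10), they do not exceed those of $\Lambda(s,z(s))$ in the lexicographic order. Also $\tau[w_i]\le s'<\tau(s,z(s))$. Thus $J[w_i]<\Lambda(s,z(s))$, which is impossible.

*Step 2.* Choose a preferred trajectory $\gamma$ on $[t_1,T]$ with $t_1<s$ and $\gamma(s)=z(s)$. By Proposition 3.1, $\gamma$ is an extremal on $[t_1,s]$, with normal $\nu$, and $\Lambda(t_1,\gamma(t_1))=\Lambda(s,z(s))$.

Apply Lemma 2.1 with $R$ bounding $\gamma$ and $z$. Fix $\delta\le\delta_0$ satisfying (13) and $s-2\delta>\max\{t_0,t_1\}$, and set $\rho=c\delta$. For $t\in[s-\delta,s]$, the arc $\gamma_t$ is an extremal on $[t,t+\delta]$. Let $q(t)$ be its normal at time $t$. We claim that the balls

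$$B_\rho(\gamma(t)-\rho\nu(t))\quad\text{and}\quad B_\rho(z(t)+\rho q(t))$$

have disjoint interiors.

Suppose that $x$ is interior to both. By Lemma 2.1 there is a trajectory $w$ that equals $\gamma$ on $[t_1,t-\delta]$, satisfies $w(t)=x$, and equals $\gamma_t$ on $[t+\delta,T]$. By (13) and (10),

$$J[w]=\Lambda(t,z(t))\le\Lambda(s,z(s))=\Lambda(t_1,\gamma(t_1)).$$

So $w$ is preferred and $t_1<t<\tau[w]$. But Lemma 2.1 a) shows that $w(t)$ is interior to $\mathcal R_{t-t_1}(\gamma(t_1))$. This contradicts Proposition 3.1 b) and proves the claim.

Set $\xi=z-\gamma$ and $d=\|q-\nu\|$. The claim means that $\|\xi+\rho(q+\nu)\|\ge2\rho$. Since $\|q+\nu\|^2=4-d^2$, we get

$$\rho^2d^2\le\|\xi\|^2+4\rho\langle\xi,\nu\rangle+2\rho\|\xi\|d .$$

Using $2\rho\|\xi\|d\le\frac12\rho^2d^2+2\|\xi\|^2$, we conclude that

$$\rho^2d^2\le6\|\xi\|^2+8\rho\langle\xi,\nu\rangle\quad\text{on }[s-\delta,s]. \tag{14}$$

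*Step 3.* Almost everywhere on $[s-\delta,s]$ we have $z'=H_p(z,q)$. Hence $\|\xi'\|\le L(\|\xi\|+d)$ and, by (9),

$$\begin{aligned}\langle\xi,\nu\rangle'={}&\big[\langle\nu,H_p(z,q)\rangle-H(z,\nu)\big]\\ &+\big[H(z,\nu)-H(\gamma,\nu)-\langle H_x(\gamma,\nu),\xi\rangle\big]+\langle H_x(\gamma,\nu),\nu\rangle\langle\xi,\nu\rangle .\end{aligned}$$

From (6) and (7) it follows that

$$|\langle\xi,\nu\rangle'|\le L\big(d^2+\|\xi\|^2+|\langle\xi,\nu\rangle|\big).$$

Consider the Lipschitz function $E=\|\xi\|^2+|\langle\xi,\nu\rangle|$. By (14), $d^2$ is bounded by a constant multiple of $E$. Therefore $|E'|\le ME$ almost everywhere, for some constant $M$. As $E(s)=0$, Gronwall's lemma gives $z=\gamma$ on $[s-\delta,s]$. Proposition 3.1 a) ends the proof. ■

**Theorem 4.1** *Assume (4), (5) and that $\varphi$ is lower semicontinuous. A continuous arc $z:[t_0,T]\to\mathbf R^n$ with $z(t_0)=x_0$ is a contingent solution to (12) if and only if its restriction to $[t,T]$ is a preferred trajectory for every $t\in\,]t_0,T[$.*

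*Proof.* Sufficiency follows from the definitions of $\Omega$ and $k$. Conversely, let $z$ be a contingent solution and define $\gamma_t$ as in the previous proof. Put

$$\lambda(t)=\Lambda(t,z(t)),\qquad I=\{t\in\,]t_0,T[\ \mid (t,z(t))\in\Omega_1\}.$$

Fix $s\in I$ and let $a=\inf\{t\in\,]t_0,s]\mid\lambda(t)=\lambda(s)\}$. By Proposition 4.1, $a<s$. By (10), $\lambda$ is constant on $]a,s]$. For $a<t<s$ the concatenation $z|_{[t,s]}*\gamma_s$ is therefore preferred, so it equals $\gamma_t$. By Proposition 3.1 c) and continuity, $z$ coincides on $[a,s]$ with a single extremal.

Suppose that $a>t_0$. The contingent condition at time $a$ says that $k(a,z(a))$ is the velocity of this extremal, which belongs to $\partial F(z(a))$. By (11), $a\in I$. Then $\gamma_a$ and $z$ leave $(a,z(a))$ along extremals with the same velocity, so they agree for a positive time. Proposition 3.1 a) gives $\lambda(a)=\lambda(s)$. Now Proposition 4.1, applied at $a$, contradicts the definition of $a$. Hence $a=t_0$. We have shown that

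$$s\in I,\ \ t_0<t<s\quad\Longrightarrow\quad t\in I\ \text{ and }\ z=\gamma_t\text{ on }[t,s]. \tag{15}$$

Let $s^*=\sup I$, with $s^*=t_0$ if $I$ is empty. If $s^*=T$, the conclusion follows from (15) and continuity.

If $s^*<T$, then $z$ solves $z'=b(z)$ on $[s^*,T]$. By the contingent condition and (11), we have $(t,z(t))\in\Omega_0$ whenever $t>t_0$ and $s^*\le t<T$. For these $t$, $z=\gamma_t$ on $[t,T]$. Finally, let $t_0<t<s^*$. By (15), $z=\gamma_t$ on $[t,s^*]$. By Propositions 3.1 a) and 3.2, $\gamma_t=\gamma_{s^*}=z$ on $[s^*,T]$. ■

**Theorem 4.2** *Assume (4), (5) and that $\varphi:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is lower semicontinuous.*

*a) For every $(t_0,x_0)\in[0,T[\times\mathbf R^n$, equation (12) has an optimal contingent solution.*

*b) Every contingent solution $z$ satisfies $V(t,z(t))=\varphi(z(T))$ for all $t\in\,]t_0,T]$. Hence it is optimal if and only if $\lim_{t\to t_0+}V(t,z(t))=V(t_0,x_0)$.*

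*c) If $\varphi$ is real-valued and continuous, then $k$ is a contingent synthesis.*

*d) If $\varphi$ has no local minimizer with finite value, then every optimal trajectory with finite cost is a contingent solution to (12).*

*Proof.* Any preferred trajectory proves a), by Proposition 3.1 a) and Theorem 4.1. Statement b) follows from Theorem 4.1, because preferred trajectories are optimal. Statement c) follows from a), b) and the continuity of $V$.

For d), let $z$ be optimal on $[t_0,T]$ with finite cost. Let $t_0<t<T$ and let $w$ be a preferred trajectory starting at $(t,z(t))$. Both $z$ and $z|_{[t_0,t]}*w$ are optimal. Their end points are not local minimizers of $\varphi$, so they lie on $\partial\mathcal R_{T-t_0}(z(t_0))$. By Theorem 2.1 both arcs are extremals. They agree on $[t_0,t]$, hence on $[t_0,T]$. Thus $z|_{[t,T]}=w$, and Theorem 4.1 applies. ■

**Remark 4.2** The limit condition in b) is the one used in Frankowska (2005). In general no choice of feedback removes it for discontinuous costs. Take $n=T=1$, $x'\in[-1,1]$, $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi=2$ elsewhere. For $1/2<s<1$, the arc $z(t)=t$ is the only optimal trajectory from $(s,s)$. Any feedback that has these arcs as contingent solutions also has $z$ as a contingent solution from $(1/2,1/2)$. From that point $z$ is not optimal.

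## 5. Problems without optimal synthesis

In this section $T=2$ and the system is $x'=u$, $u\in K$, with $K$ convex and compact. We fix a continuous, concave, nondecreasing function $\omega:\mathbf R_+\to\mathbf R_+$ such that

$$\omega(0)=0,\qquad\lim_{r\to0+}\omega(r)/r=+\infty. \tag{16}$$

A function $\varphi$ *has modulus* $\omega$ if $|\varphi(x)-\varphi(y)|\le\omega(\|x-y\|)$ for all $x,y$. By concavity the limit in (16) always exists. When it is finite, such a $\varphi$ is Lipschitz and Proposition 2.1 applies.

We shall build a nonoptimal $C^1$ trajectory that is straight on intervals of full total length and whose tangent rays are optimal. Its velocity is given by the next lemma.

**Lemma 5.1** *There exist $\varepsilon>0$ and continuous functions $\psi:[0,2]\to[0,1]$ and $\theta:[0,2]\to[-1,1]$ with the following properties.*

*a) $\psi$ is nondecreasing, $\psi(0)=0$ and $\psi=1$ on $[1,2]$.*

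*b) The maximal nondegenerate intervals on which $\psi$ is constant have total length 2, and $\theta$ is constant on each of them.*

*c) For all $0\le t\le s\le2$ and $\alpha_1,\alpha_2\in\mathbf R$,*

$$\omega\Big(\frac1{16}\int_t^s(\theta(r)-\alpha_1)^2(\theta(r)-\alpha_2)^2\,dr\Big)\ge2\varepsilon\,(\psi(s)-\psi(t)). \tag{17}$$

*Proof.* Let $N_0=1$. Using (16), choose positive integers $N_j$, $j\ge1$, such that $N_j$ is a multiple of $2^{j+4}N_{j-1}$ and

$$\forall\,r\in[0,2/N_j],\quad \omega(2^{-5j-20}r)\ge r. \tag{18}$$

Define

$$g(\sigma)=\sum_{j\ge1}2^{-j}\sin(2\pi N_j\sigma),\qquad Z_j=\Big\{\frac{i}{4N_j}\ \Big|\ i=1,\dots,4N_j\Big\}.$$

Let $m_j$ be the uniform probability measure on $Z_j$ and set $m=\sum_j2^{-j}m_j$. For $t\in[0,1]$ put

$$\psi(t)=\min\{\sigma\in[0,1]\mid m([0,\sigma])\ge t\}.$$

Since $m$ charges every open subinterval of $[0,1]$, the function $\psi$ is continuous, with $\psi(0)=0$ and $\psi(1)=1$. It maps Lebesgue measure on $[0,1]$ to $m$, which is purely atomic. Extend $\psi$ by 1 on $[1,2]$ and set $\theta=g\circ\psi$. Then a) and b) hold.

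Let $P(a)=(a-\alpha_1)^2(a-\alpha_2)^2$, and consider four consecutive points of $Z_j$. On these points:

- the terms of $g$ with index larger than $j$ vanish;
- the $j$th term takes each of the values $-2^{-j}$, $0$, $2^{-j}$;
- the sum of the earlier terms varies by at most $2\pi N_{j-1}\cdot3/(4N_j)\le2^{-j-1}$.

So $g$ takes there three values whose mutual distances are at least $2^{-j-1}$. One of them is at distance at least $2^{-j-2}$ from both $\alpha_1$ and $\alpha_2$. Thus $P\circ g\ge2^{-4j-8}$ at one of the four points.

Set $\Delta=\psi(s)-\psi(t)$ and suppose that $\Delta\ge2/N_j$. The interval $]\psi(t),\psi(s)[$ contains at least $4N_j\Delta-1$ points of $Z_j$. It therefore contains at least $N_j\Delta-1\ge N_j\Delta/2$ disjoint groups of four consecutive points. Consequently,

$$\frac1{16}\int_t^sP(\theta(r))\,dr\ \ge\ \frac1{16}\cdot\frac{N_j\Delta}{2}\cdot\frac{2^{-j}}{4N_j}\cdot2^{-4j-8}\ =\ 2^{-5j-15}\Delta. \tag{19}$$

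If $2/N_{j+1}\le\Delta\le2/N_j$ for some $j\ge1$, use (19) with $j+1$ and then (18). The left-hand side of (17) is then at least $\Delta$. If $\Delta>2/N_1$, use (19) and (18) with $j=1$. The left-hand side is then at least $2/N_1\ge2\Delta/N_1$. The case $\Delta=0$ is trivial, so (17) holds with $\varepsilon=1/N_1$. ■

Let $v:[-1,1]\to K$ be a continuous curve consisting of exposed points of $K$. For $t,s,r\in[0,2]$ define

$$z(t)=\int_0^tv(\theta(\sigma))\,d\sigma,\qquad \ell_s(r)=z(s)+(r-s)z'(s),\qquad y(s)=\ell_s(2),$$

$$\varphi(x)=\min_{t\in[0,2]}\big\{\varepsilon\psi(t)+\omega(\|x-y(t)\|)\big\}. \tag{20}$$

Since $\omega$ is nondecreasing and subadditive, $\varphi$ has modulus $\omega$. By Lemma 5.1 b), $\ell_t=\ell_s$ whenever $\psi(t)=\psi(s)$.

**Lemma 5.2** *Let $s,r_0\in[0,2[$ and let $D=\ell_s(r_0)+(2-r_0)K$ be the set reachable at time 2 from $(r_0,\ell_s(r_0))$. Suppose that for every $t\in[0,s[$ there are $\alpha_1,\alpha_2\in\mathbf R$ such that*

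$$\operatorname{dist}(y(t),D)\ge\frac1{16}\int_t^s(\theta(r)-\alpha_1)^2(\theta(r)-\alpha_2)^2\,dr. \tag{21}$$

*Then $\ell_s$ is the only optimal trajectory from $(r_0,\ell_s(r_0))$, and its cost is $\varepsilon\psi(s)$.*

*Proof.* Let $x\in D$ and consider the expression in braces in (20).

- If $\psi(t)>\psi(s)$, it exceeds $\varepsilon\psi(s)$.
- If $\psi(t)<\psi(s)$, then by (21) and (17) it is at least $\varepsilon\psi(t)+2\varepsilon(\psi(s)-\psi(t))>\varepsilon\psi(s)$.
- If $\psi(t)=\psi(s)$, it equals $\varepsilon\psi(s)+\omega(\|x-y(s)\|)$.

The minimum in (20) is attained. Hence $\varphi\ge\varepsilon\psi(s)$ on $D$, with equality exactly at $y(s)$. A control steering $(r_0,\ell_s(r_0))$ to $y(s)$ has mean value $z'(s)$. As $z'(s)$ is an exposed point of $K$, this control equals $z'(s)$ almost everywhere. ■

In both applications below, the lemma applies with $s=r_0=0$, and also with $s=1$. Since $z(2)=y(1)$, this gives

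$$V(0,0)=0<\varepsilon=\varphi(z(2)). \tag{22}$$

Thus $z$ is not optimal.

The geometry of the first example is that of the Tait–Kneser theorem on nested osculating discs (see Ghys, Tabachnikov and Timorin, 2013), with $z$ in the role of the evolute.

**Theorem 5.1** *Let $K$ be the closed unit disc in $\mathbf R^2$ and let $\omega$ be as above. There exist a cost with modulus $\omega$ and a nonoptimal $C^1$ trajectory $z$ with the following property. If a feedback $\Gamma$ has an optimal Carathéodory solution for every initial condition, then $z$ is a Carathéodory solution for $\Gamma$.*

*This problem therefore has a contingent synthesis but no Carathéodory synthesis.*

*Proof.* Take $v(a)=(\cos a,\sin a)$ and the cost (20). Let $0\le t<s<2$ and $x=z(s)+(2-s)u$ with $u\in K$. Then

$$y(t)-x=\int_t^s\big(z'(t)-z'(r)\big)\,dr+(2-s)\big(z'(t)-u\big).$$

Take the scalar product with the unit vector $z'(t)$. For $|a|\le2$ we have $1-\cos a\ge a^2/3\ge a^4/12$, so

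$$\|y(t)-x\|\ge\int_t^s\big(1-\cos(\theta(r)-\theta(t))\big)\,dr\ge\frac1{12}\int_t^s(\theta(r)-\theta(t))^4\,dr .$$

This is (21) with $r_0=s$ and $\alpha_1=\alpha_2=\theta(t)$. Hence, for every $s<2$, the only optimal trajectory from $(s,z(s))$ is $\ell_s|_{[s,2]}$. It must be a Carathéodory solution for $\Gamma$.

If $\psi$ is constant on $[s,s']$ with $s<s'$, then $z=\ell_s$ there. So $z'(t)\in\Gamma(t,z(t))$ almost everywhere on $[s,s']$. By Lemma 5.1 b), the inclusion holds almost everywhere on $[0,2]$. By (22), $z$ is not optimal.

Finally, a contingent synthesis exists by Remark 2.1 and Theorem 4.2 c). ■

**Remark 5.1** In this example $z'(s)$ is, at *every* time $s<2$, the initial velocity of the unique optimal trajectory from $(s,z(s))$. If $k$ were extended outside $\Omega$ by initial velocities of optimal trajectories, $z$ would become a contingent solution. So Theorem 4.2 would fail for that extension.

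To defeat contingent solutions too, we make the whole tangent lines optimal, including the parts before the contact with $z$. For this we use the neighborliness of the moment curve (Gale, 1963): any two of its points lie on a common supporting hyperplane.

**Theorem 5.2** *Let $K\subset\mathbf R^4$ be the convex hull of $\{(a,a^2,a^3,a^4)\mid -1\le a\le1\}$ and let $\omega$ be as above. There exist a cost with modulus $\omega$ and a nonoptimal $C^1$ trajectory $z$ with the following properties.*

*a) If a feedback $\Gamma$ has an optimal contingent solution from every point $(0,x_0)$, then $z'(t)\in\Gamma(t,z(t))$ for all $t\in\,]0,2[$.*

*b) If $\Gamma$ has an optimal Carathéodory solution from every point $(0,x_0)$, then this inclusion holds almost everywhere.*

*This problem therefore has no optimal synthesis in either sense.*

*Proof.* Take $v(a)=(a,a^2,a^3,a^4)$ and the cost (20). Every polynomial in $a$ of degree at most 4 is an affine function of $v(a)$. The polynomial $(a-\alpha)^2$ thus shows that $v(\alpha)$ is an exposed point of $K$.

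Let $0\le t<s<2$ and write

$$P(a):=(a-\theta(t))^2(a-\theta(s))^2=P(0)+\langle q,v(a)\rangle .$$

The absolute values of the coefficients of $P$ sum to at most 16, so $\|q\|\le16$. The affine function $\Pi(u)=P(0)+\langle q,u\rangle$ is nonnegative on $K$ and vanishes at $z'(t)$ and $z'(s)$.

For $x=\ell_s(0)+2u$ with $u\in K$, we have

$$x-y(t)=\int_t^sz'(r)\,dr+2u-s\,z'(s)-(2-t)\,z'(t).$$

The weights on the right sum to $(s-t)+2-s-(2-t)=0$. Therefore

$$16\,\|x-y(t)\|\ge\langle q,x-y(t)\rangle=\int_t^sP(\theta(r))\,dr+2\Pi(u)\ge\int_t^sP(\theta(r))\,dr .$$

This is (21) with $r_0=0$. Hence, for every $s<2$, the line $\ell_s$ on $[0,2]$ is the only optimal trajectory from $(0,\ell_s(0))$.

In case a), each $\ell_s$ is a contingent solution for $\Gamma$. For $0<s<2$, the contingent condition for $\ell_s$ at time $s$ reads $z'(s)\in\Gamma(s,z(s))$.

In case b), each $\ell_s$ is a Carathéodory solution. The inclusion for $z$ then holds almost everywhere on each interval of constancy of $\psi$, hence almost everywhere on $[0,2]$.

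By (22), $z$ is not optimal. ■

Theorem 5.2 shows that assumption (5) cannot be dropped from Theorem 4.2. We have not determined whether it can be weakened to strict convexity of the velocity sets, or whether dimension four is minimal.

## References

ANCONA, F. and BRESSAN, A. (2007) Nearly time optimal stabilizing patchy feedbacks. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **24**, 279-310.

AUBIN, J.-P. (1991) *Viability Theory.* Birkhäuser, Boston.

BERKOVITZ, L.D. (1989) Optimal feedback controls. *SIAM J. Control Optim.* **27**, 991-1006.

CANNARSA, P. and FRANKOWSKA, H. (1991) Some characterizations of optimal trajectories in control theory. *SIAM J. Control Optim.* **29**, 1322-1347.

CANNARSA, P. and FRANKOWSKA, H. (2006) Interior sphere property of attainable sets and time optimal control problems. *ESAIM Control Optim. Calc. Var.* **12**, 350-370.

CANNARSA, P., MAZZOLA, M. and NGUYEN, K.T. (2024) On the structure of the value function of optimal exit time problems. arXiv:2406.06409.

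CLARKE, F.H. (1983) *Optimization and Nonsmooth Analysis.* Wiley, New York.

FRANKOWSKA, H. (1989) Optimal trajectories associated to a solution of contingent Hamilton-Jacobi equations. *Appl. Math. Optim.* **19**, 291-311.

FRANKOWSKA, H. (2005) Optimal synthesis via superdifferentials of value function. *Control and Cybernetics* **34**, No. 3.

GALE, D. (1963) Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* **7**, 225-232.

GHYS, É., TABACHNIKOV, S. and TIMORIN, V. (2013) Osculating curves: around the Tait-Kneser theorem. *Math. Intelligencer* **35**, 61-66.

KRYLOV, N.V. (1973) On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes. *Math. USSR Izv.* **7**, 691-709.

MARIGO, A. and PICCOLI, B. (2002) Regular syntheses and solutions to discontinuous ODEs. *ESAIM Control Optim. Calc. Var.* **7**, 291-307.

MATHER, J.N. (1991) Action minimizing invariant measures for positive definite Lagrangian systems. *Math. Z.* **207**, 169-207.

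NOBAKHTIAN, S. and STERN, R.J. (2000) Universal near-optimal feedbacks. *J. Optim. Theory Appl.* **107**, 89-122.

PICCOLI, B. and SUSSMANN, H.J. (2000) Regular synthesis and sufficiency conditions for optimality. *SIAM J. Control Optim.* **39**, 359-410.
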